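# Short Explainable Rules at No Cost in Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The explanation size of a decision tree is the largest number of distinct attributes tested on a root-to-leaf path. Among trees that classify all $n$ examples correctly, it can be minimized within a factor $O(\log n)$ in polynomial time. Trees that are meant to be read usually make mistakes, so we study the following question: how long must the rules be if we want to compute a tree that is *at least as accurate* as every tree of explanation size $k$?

We show that the answer is a trade-off with running time. For every $t$, in time $N^{O(t)}$ on inputs of size $N$, we find such a tree with explanation size and depth $O((tk+n^{1/t})\log n)$. This holds for every polynomially bounded integer loss. Under the Exponential Time Hypothesis, time $N^t$ forces explanation size $n^{\Omega(1/t)}$, even for constant $k$. Thus an error budget turns a logarithmically approximable problem into one with no $n^{o(1)}$-approximation in polynomial time, and the time needed for a polylogarithmic approximation is $N^{\Theta(\log N/\log\log N)}$. Finally, in quasi-polynomial time we match the best predictor on any $k$ attributes using rules with $O(k\log n)$ attributes, which is the optimal order.

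## 1 Introduction

Decision trees are often chosen because a person can check the reason for each prediction. The effort this takes grows with the number of attributes in the rule that was applied. Cicalese, Laber, Molinaro and Souza [8] named this number the *explanation size*. They gave a polynomial-time algorithm that approximates both explanation size and depth within a factor $O(\log n)$, which is optimal unless P = NP.

Their guarantee, like most guarantees in the area, is for trees that make no error on the data. Their experiments address a different task: trees are cut off at depth 6, and the aim is to shorten the rules without losing accuracy. A zero-error guarantee says little about this task. A few mislabeled examples can force every perfect tree to have long rules, although a tree with three attributes per rule classifies all the other examples.

The problem suggested by the experiments is the following. Given $k$, find a tree with short rules whose loss is no larger than that of any tree of explanation size $k$. Equivalently, minimize the explanation size subject to an error budget. The new difficulty is that the algorithm does not know which examples the best tree gives up.

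**Our contributions.** Our first result is an algorithm for this problem that works for an arbitrary loss table and incurs no excess loss (Theorem 1). A parameter $t$ trades running time for rule length. For constant $t$ the algorithm runs in polynomial time, and its rules have $O(k\log n)$ attributes plus an additive $O(n^{1/t}\log n)$. In quasi-polynomial time its approximation factor is polylogarithmic.

The additive term has no counterpart in the zero-error problem. Our second result shows that it is necessary (Theorem 2). Under the Exponential Time Hypothesis (ETH), its exponent is optimal up to a constant factor, and so is the exponent of the quasi-polynomial running time. The lower bound uses binary attributes and two classes, so it also applies to the classical problem of minimizing depth under an error budget.

Our third result recovers the factor $O(\log n)$ of the zero-error problem when the competitor is any predictor that uses $k$ attributes overall (Theorem 3). It exploits the fact that a rule pays only once for an attribute, however often the attribute is used.

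| Accuracy to be matched | Time | Explanation size |
|---|---|---|
| A perfect tree of explanation size $k$ [8] | $N^{O(1)}$ | $O(k\log n)$ |
| Best tree of explanation size $k$ | $N^{O(t)}$ | $O((tk+n^{1/t})\log n)$ |
| Best tree of explanation size $k$ | $N^{O(\log n/\log\log n)}$ | $O(k\log^2 n/\log\log n)$ |
| Best predictor on $k$ attributes | $N^{O(\log^3N)}$ | $O(k\log n)$ |

## 2 Related work

Our results connect approximation algorithms for exact trees with work on trees that are allowed to err.

**Trees that make no errors.** Logarithmic approximations for worst-case or average cost are known in many models [9, 14, 15, 23], with recent simplifications in [24, 25]. For worst-case depth the logarithm is necessary unless P = NP [19]. The paper [8] extends this theory to explanation size. We use its correspondence between threshold trees and multiway trees. We also use a standard device of these analyses, which is to follow the most frequent outcomes in an optimal tree (see, e.g., [23]).

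**Trees that make errors.** The closest work we know is that of Chen, Hassani and Krause [7]. They minimize the worst-case number of tests subject to error probability $\delta$, in a model with noisy tests. Their factor is polylogarithmic for bounded noise rates, but it is measured against the optimum for the smaller error $O(\delta/(\log n\log(1/\delta))^2)$. We compare trees at the same error. Theorem 2 shows that, on explicit datasets, a polylogarithmic factor in polynomial time requires some relaxation of the error.

Exact solvers [2, 20] and parameterized algorithms [12] handle errors, but they take exponential time in general. The guarantees of [5] for greedy heuristics assume monotone targets and product distributions. The quasi-polynomial algorithm of [11] requires a tree that fits the data.

**Techniques.** Our first algorithm is a recursive greedy method, a scheme best known from directed Steiner problems [6]. The second uses multiplicative updates as in Winnow [21].

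Our lower bound starts from a gap version of the nearest codeword problem. Its tight parameterized hardness was proved by Manurangsi [22] under Gap-ETH. We derive the version we need from ETH by combining multiplication codes, used for a similar purpose in [4], with column-wise encoding in the style of [16]. We claim no novelty for that step. Coding problems have also been used to show hardness of learning parities [3] and small trees [18]. The new ingredient here is a dataset with very sparse attributes, on which even trees of polynomial depth gain almost nothing.

## 3 Model

We follow the terminology of [8]. An instance has a set $O$ of $n\ge2$ objects and a set $A$ of $d$ ordinal attributes, and $a(o)$ is the value of attribute $a$ on object $o$. It also has a finite set $Y$ of predictions and a table of nonnegative integer losses $L(o,y)$. We write $N$ for the input size and set
$$U:=n+\sum_{o\in O}\max_{y\in Y}L(o,y).$$
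In classification, $L(o,y)$ is 0 if $y$ is the class of $o$ and 1 otherwise, so $U\le2n$. We write $\log$ for the logarithm in base 2.

A *threshold tree* has a test "Is $a(o)<\theta$?" at each internal node and a prediction at each leaf. A *multiway tree* tests an attribute at each internal node and has one child for each value that the attribute takes on $O$. Algorithms store only the nodes reached by some object. For $S\subseteq O$ and a predictor $T$, let
$$L(S,T):=\sum_{o\in S}L(o,T(o)).$$
We write $L(S,y)$ when $T$ is the constant $y$.

**Depth, explanation size and accuracy.** The worst-case depth $\mathrm{depth}_{wc}(T)$ is the largest number of tests on a root-to-leaf path. The worst-case explanation size $\mathrm{expl}_{wc}(T)$ is the largest number of distinct attributes on such a path. For $1\le k\le d$ we use two benchmarks:
$$\mathrm{loss}^*_k:=\min\{L(O,T): T\text{ a threshold tree with }\mathrm{expl}_{wc}(T)\le k\},$$
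$$\mathrm{sel}^*_k:=\min\{L(O,f): f\text{ a function of some }k\text{ attributes}\}.$$
The second is the loss of optimal feature selection followed by an arbitrary predictor. Clearly $\mathrm{loss}^*_k\le\mathrm{sel}^*_k$.

The following lemma lets us work with multiway trees throughout. Appendix A recalls its proof.

**Lemma 1** ([8]). *A threshold tree of explanation size at most $D$ agrees on $O$ with a multiway tree of depth at most $D$. Conversely, a multiway tree of depth $D$ can be converted in polynomial time into a threshold tree $T$ that agrees with it on $O$ and has $\mathrm{expl}_{wc}(T)\le D$ and $\mathrm{depth}_{wc}(T)\le2D+\log n$.*

## 4 Trade-off between running time and explanation size

Can a tree with short rules match an unknown tree exactly in loss? An attribute may be useless alone and valuable together with others, so the immediate decrease in loss is no guide. We show that a look-ahead of $t$ levels of recursion is enough, whatever the value of $k$.

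**Theorem 1.** *Given an instance and integers $k,t\ge1$, one can compute in time $N^{O(t)}$ a threshold tree $T$ for which simultaneously*

- $L(O,T)\le\mathrm{loss}^*_k$,
- $\mathrm{expl}_{wc}(T)\le D:=t\lceil k\ln U\rceil+\lceil n^{1/t}\rceil\ln n$,
- $\mathrm{depth}_{wc}(T)\le2D+\log n$.

Given a feasible error budget that no single leaf meets, we try $k=1,2,\dots$ and keep the first tree that meets it. Taking $t=\lceil1/\varepsilon\rceil$ or $t=\lceil2\log n/\log\log n\rceil$ gives the following.

**Observation 1.** *Suppose $U\le n^{O(1)}$, and let $k^*\ge1$ be the minimum explanation size of a tree that meets a given error budget. One can find a tree that meets the same budget and whose explanation size and depth are*

1. *$O((k^*/\varepsilon+n^\varepsilon)\log n)$, in time $N^{O(1/\varepsilon)}$, for any $\varepsilon\in(0,1]$;*
2. *$O(k^*\log^2n/\log\log n)$, in time $N^{O(\log n/\log\log n)}$.*

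Since $k^*$ is at most the minimum depth under the same budget, these are also approximation guarantees for depth.

The proof of Theorem 1 is in Appendix B. Here we describe the algorithm and the main ideas.

The *center* of a nonempty set $S$ is the assignment $p$ that gives each attribute a most frequent value in $S$, with ties broken in a fixed way. With the center fixed, for $R\subseteq S$ let
$$R[a]:=\{o\in R: a(o)\ne p(a)\}$$
be the objects of $R$ that *deviate* on $a$. Set $K:=\lceil n^{1/t}\rceil$ and $m:=\lceil k\ln U\rceil$.

> **Algorithm 1** MATCH($S$)
>
> 1. If the objects of $S$ agree on every attribute, return a best single leaf.
> 2. If $|S[a]|\ge|S|/K$ for some $a$, test $a$, apply MATCH to each nonempty child, and return the resulting tree.
> 3. Otherwise, for each $y\in Y$, build a candidate as follows. Set $R:=S$, and for $i=1,\dots,m$:
>    - for every $a\in A$, compute $T_a:=\text{MATCH}(R[a])$ and the gain $g(a):=L(R[a],y)-L(R[a],T_a)$;
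>    - choose $a_i$ of maximum gain, and set $T_i:=T_{a_i}$ and $R:=R\setminus R[a_i]$.
>
>    The candidate tests $a_1,\dots,a_m$ in order. An object that first deviates on $a_i$ continues in $T_i$. An object that never deviates receives $y$.
> 4. Return the candidate of smallest loss on $S$.

Step 2 ignores the losses. It shrinks the set by a factor $1-1/K$, so it adds at most $K\ln n$ tests to a path. When it does not apply, every recursive call is on a set that is $K$ times smaller. Step 3 is therefore nested fewer than $t$ times.

For the accuracy, consider a competitor $H$ of depth $k$ and let $y=H(p)$. Every object on which $H$ does not predict $y$ deviates on one of the at most $k$ attributes along the path of $p$. So the whole advantage of $H$ over $y$ lies in $k$ of the sets $R[a]$. By induction, the recursive calls recover at least this advantage. Also by induction, a set that we split off is handled at least as well as $H$ handles it, even when we chose an attribute that $H$ never uses. Each greedy step thus closes a $1/k$ fraction of the gap to $H$, and integrality finishes the argument.

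### 4.1 Lower bound

Without errors, neither the additive term nor the superpolynomial time is needed. The next theorem shows that with errors one of them is unavoidable. It holds even for the easier benchmark $\mathrm{sel}^*_k$.

**Theorem 2.** *Assume ETH. There is a constant $c>0$ such that the following holds. Consider algorithms that, given $k$ and a classification instance with binary attributes and two classes, return a tree $T$ with $L(O,T)\le\mathrm{sel}^*_k$.*

1. *(Polynomial time) For every integer $t\ge1$ and every function $f$, no such algorithm runs in time $O(N^t)$ and guarantees $\mathrm{expl}_{wc}(T)\le f(k)\,n^{c/t}$.*
2. *(Polylogarithmic factor) For every constant $C$, no such algorithm runs in time $N^{o(\log N/\log\log N)}$ and guarantees $\mathrm{expl}_{wc}(T)\le(k\log N)^C$.*

**Remark 1.** *The hardness does not depend on the last few errors or on contradictory labels. For every fixed $\eta\in(0,1]$ it persists, with $c$ depending on $\eta$, if $n^{1-\eta}$ extra errors are allowed and all objects have distinct attribute vectors. Under randomized ETH it also applies to randomized algorithms.*

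In the hard instances each attribute equals 1 on about a $1/Q$ fraction of the objects. For a satisfiable formula, a conjunction of $k$ attributes isolates a pure set of relative size about $Q^{-k}$. For an unsatisfiable formula, a tree learns almost nothing about the class before it has seen $5k/3$ ones. A tree of depth $D\ll Q$ sees that many ones on only about a $(D/Q)^{5k/3}$ fraction of the objects. This is less than $Q^{-k}$ even when $D$ is a fixed power of $Q$. The proof is in Appendix C.

## 5 An optimal factor through reuse of attributes

Algorithm 1 pays for about $k\ln U$ new attributes at every level of its recursion. Against the feature-selection benchmark, all levels can share one pool of attributes.

**Theorem 3.** *There is a randomized algorithm that runs in time $U\cdot N^{O(\log^3N)}$ and returns, with probability at least $2/3$, a threshold tree $T$ for which simultaneously*

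- $L(O,T)\le\mathrm{sel}^*_k$,
- $\mathrm{expl}_{wc}(T)\le\mathrm{depth}_{wc}(T)\le O(k\log U)$.

For classification, Theorem 2 shows that quasi-polynomial time is needed. The factor $O(\log n)$ is also optimal. Encode a set cover instance with one attribute per set, one object of class 1 per element, and an all-zero object of class 0. A cover of size $k$ gives $\mathrm{sel}^*_k=0$, and in a perfect tree the path of the all-zero object is a cover. By [10], a factor $o(\log n)$ would put NP in randomized quasi-polynomial time.

The algorithm keeps a weight $x_a$ for each attribute and samples the pool according to these weights. An object that deviates on several pooled attributes follows each of them with a small probability. As a result, the subproblem attached to an attribute does not depend on the sample, and the same pool can serve again inside that subproblem.

If the weights do not allow us to match the competitor, then some recursive call produces a gain vector that moves them substantially toward the optimal $k$ attributes. We cannot tell which call this is. However, polylogarithmically many updates suffice, so we can try all possibilities. The proof is in Appendix D.

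## 6 Conclusion

We determined how the attainable explanation size depends on running time when no accuracy may be lost. Under ETH, the exponent $1/t$ at time $N^t$ and the exponent $\log N/\log\log N$ for a polylogarithmic factor are both tight up to constants.

The guarantees concern the loss on the given objects. They do not bound test error, and we have not evaluated the algorithms experimentally. One gap remains: against arbitrary trees in quasi-polynomial time, the best factor lies between $\log n$ and $\log^2n/\log\log n$. Theorem 3 closes this gap only for the feature-selection benchmark.

# Appendix

## A Multiway trees and the path of the center

*Proof of Lemma 1.* These are the constructions of [8, Appendices A and B.1]. They do not use correctness of the leaf labels.

For the first statement, simulate the threshold tree and read an attribute in full the first time it is tested.

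For the second, discard empty branches and replace each multiway node by an alphabetic search tree on the same attribute. If $n_0$ objects reach the node, the search tree can place each child with $n_1$ objects at depth at most $\log(n_0/n_1)+2$. The logarithms telescope along a path, and no new attribute is introduced. □

Both of our algorithms rely on the following decomposition.

**Lemma 2.** *Let $p$ be the center of $S$, and let $R\subseteq S$. Let $H$ be a multiway tree, let $b_1,\dots,b_r$ be the attributes tested on the path of $p$ in $H$, and let $y=H(p)$. There are trees $H_1,\dots,H_r$, differing from $H$ only in their leaf labels, such that*
$$\sum_{j=1}^r\big(L(R[b_j],y)-L(R[b_j],H_j)\big)=L(R,y)-L(R,H).$$

*Proof.* Let $E_j$ be the objects of $R$ that leave the path of $p$ at its $j$-th node. These sets are disjoint, $E_j\subseteq R[b_j]$, and $H$ predicts $y$ on the rest of $R$.

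Obtain $H_j$ by keeping the labels in the subtrees that branch off at the $j$-th node and relabeling all other leaves with $y$. Then $H_j$ equals $H$ on $E_j$ and equals $y$ on $R\setminus E_j$. The $j$-th summand is therefore $L(E_j,y)-L(E_j,H)$. Summing over $j$ gives the identity. □

## B Proof of Theorem 1

We run MATCH($O$) and convert its output by Lemma 1. It suffices to bound the loss and depth of the multiway tree, and the running time.

### B.1 Accuracy

**Lemma 3.** *For every $S\subseteq O$ and every multiway tree $H$ of depth at most $k$,*
$$L(S,\mathrm{MATCH}(S))\le L(S,H).$$

*Proof.* We use induction on $|S|$. In Step 1 every tree is constant on $S$, so a best leaf is optimal. In Step 2 the children partition $S$ into proper subsets, and we add the inductive inequalities.

Consider Step 3, in which all recursive calls are on proper subsets of $S$. We analyze the candidate for $y=H(p)$. All gains are nonnegative, by induction applied to the constant tree $y$. Let $S_j$ be the set removed in iteration $j$, and let $R_i$ be the set that remains after $i$ iterations. Define the integer
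$$\Gamma_i:=\sum_{j\le i}L(S_j,T_j)+L(R_i,y)-L(S,H).$$
We must show that $\Gamma_m\le0$.

By induction $L(S_j,T_j)\le L(S_j,H)$ for every $j$. Hence
$$\Gamma_i\le L(R_i,y)-L(R_i,H).\tag{1}$$
Apply Lemma 2 to $R_i$. Each $H_j$ has depth at most $k$, so by induction the gains in iteration $i+1$ satisfy
$$g(b_j)\ge L(R_i[b_j],y)-L(R_i[b_j],H_j).$$
Together with (1), this gives $\sum_{j\le r}g(b_j)\ge\Gamma_i$. Since $r\le k$, we obtain
$$\Gamma_{i+1}=\Gamma_i-\max_a g(a)\le(1-1/k)\,\Gamma_i.$$
Finally, $\Gamma_0<U$ and $m\ge k\ln U$, so $\Gamma_m<1$. By integrality, $\Gamma_m\le0$. □

By Lemma 1, the tree that attains $\mathrm{loss}^*_k$ agrees on $O$ with one of the trees $H$ above. This proves the bound on the loss.

### B.2 Depth and running time

Consider the chain of nested calls that an object follows in the output tree.

A call that uses Step 2 contributes one test. The largest child is the one with value $p(a)$, so every child has at most $(1-1/K)|S|$ objects. The chain therefore contains at most $K\ln n$ such calls.

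A call that uses Step 3 contributes at most $m$ tests. In such a call $1\le|S[a]|<|S|/K$ for some $a$, so $|S|>K$. Moreover, all its recursive calls have fewer than $|S|/K$ objects. The $j$-th such call on any chain thus satisfies $K<|S|\le n/K^{j-1}$. Since $n\le K^t$, this implies $j<t$. The depth is at most $tm+K\ln n$.

For the running time, consecutive applications of Step 2 make $O(n)$ calls and end in at most $n$ sets. Each of these sets makes at most $|Y|md$ calls in Step 3. As Step 3 is nested fewer than $t$ times, there are $(O(n|Y|md))^t=N^{O(t)}$ calls in total. Each does polynomial work of its own. This concludes the proof of Theorem 1. □

## C Proof of Theorem 2

The *size* $\nu$ of a 3-CNF formula is its number of variables plus its number of clauses. By the sparsification lemma [17], ETH gives a constant $\delta\in(0,1]$ such that satisfiability cannot be decided in time $O(2^{\delta\nu})$.

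We start from the following gap problem. Its proof is deferred to Appendix C.1.

**Lemma 4.** *For every integer $r\ge2$ there is a multiple $k$ of 6, with $r\le k\le48r$, such that the following holds. From a 3-CNF formula of size $\nu\ge r$ one can compute vectors $v_1,\dots,v_d$ and $u\ne0$ in $\mathbb F_2^M$, with $M=O(\nu)$ and $d\le k\,2^{O(\nu/r)}$, such that:*

- *if the formula is satisfiable, then $u$ is a sum of $k$ of the $v_i$;*
- *otherwise, $u$ is not in the span of fewer than $5k/3$ of the $v_i$.*

*The computation takes time $2^{O(\nu/r+r^2)}\nu^{O(1)}$.*

**Construction of the hard instance.** Fix an integer $D\ge2$. Let $Q=2^q$ be the smallest power of two with $Q\ge(2D+1)^3$, and set
$$\ell:=5k/3,\qquad\varepsilon:=Q^{-\ell}.$$

A multiset in $\mathbb F_2^s$ is *$\varepsilon$-biased* if the average of $(-1)^{\langle b,\cdot\rangle}$ over it has absolute value at most $\varepsilon$ for every $b\ne0$. By [1], such a multiset of size $O((s/\varepsilon)^2)$ can be built in time polynomial in $s/\varepsilon$.

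The objects form an $\varepsilon$-biased multiset of $q\times M$ binary matrices $o$. Their attributes and their class are
$$a_i(o):=\mathbf 1[o\,v_i=0]\quad(1\le i\le d),\qquad\chi(o):=(-1)^{(o\,u)_1}.$$
Since $Q\le D^9$, the instance satisfies
$$\log N=O(\nu/r+r\log D+\log\nu),\tag{2}$$
with an absolute constant. The logarithm of the construction time obeys the same bound, plus $O(r^2)$.

**Analysis.** We write $\mathbb E$ for the average over the objects. A tree $T$ with predictions in $\{-1,1\}$ makes $n(1-\mathbb E[\chi T])/2$ errors.

For a subspace $V\subseteq\mathbb F_2^M$, let $I_V(o)$ be the indicator that $o\,v=0$ for all $v\in V$. This function is the average of the characters $(-1)^{\langle b,o\rangle}$ over the $Q^{\dim V}$ matrices $b$ whose rows lie in $V$. Multiplying by $\chi$ adds $u$ to the first row of each $b$. Consequently,
$$\big|\mathbb E[I_V]-Q^{-\dim V}\big|\le\varepsilon,\qquad\text{and}\qquad|\mathbb E[\chi I_V]|\le\varepsilon\ \text{ if }u\notin V.\tag{3}$$

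**Lemma 5.** *If the formula is satisfiable, some function $T$ of $k$ attributes has $\mathbb E[\chi T]\ge Q^{-k}$.*

*Proof.* Let $V$ be the span of $k$ vectors $v_i$ that sum to $u$. Then $I_V$ is the conjunction of the corresponding attributes, and $\chi I_V=I_V$. For $T=2I_V-1$, inequality (3) gives
$$\mathbb E[\chi T]=2\,\mathbb E[I_V]-\mathbb E[\chi]\ge2Q^{-k}-3\varepsilon\ge Q^{-k}.\qquad\square$$

**Lemma 6.** *If the formula is unsatisfiable, every tree $T$ with $\mathrm{expl}_{wc}(T)\le D$ has $\mathbb E[\chi T]<Q^{-k}$.*

*Proof.* By Lemma 1 we may assume that $T$ has depth at most $D$. We prove a more general bound. Let $0\le j\le\ell$, let $V$ be a subspace of dimension $\ell-j$ spanned by some of the $v_i$, and let $T$ have depth at most $h$. We claim that
$$|\mathbb E[\chi I_VT]|\le2\varepsilon(2h+1)^j.\tag{4}$$

If $j=0$, the left side is at most $\mathbb E[I_V]\le2\varepsilon$. For $j\ge1$ we use induction on $h$. In this case $V$ is spanned by fewer than $\ell$ of the $v_i$, so $u\notin V$. If $T$ is a leaf, (4) follows from (3).

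Otherwise, let the root test $a_i$, and let $T_0$ and $T_1$ be its subtrees. If $v_i\in V$, then $I_VT=I_VT_1$ and the inductive hypothesis applies. If $v_i\notin V$, let $V'$ be the span of $V$ and $v_i$. Then $I_Va_i=I_{V'}$, and so
$$I_VT=I_VT_0+I_{V'}T_1-I_{V'}T_0.$$
By induction, the left side of (4) is at most
$$2\varepsilon\big((2h-1)^j+2(2h-1)^{j-1}\big)\le2\varepsilon(2h+1)^j.$$
This proves the claim.

Now take $V=\{0\}$, $j=\ell$ and $h=D$. Since $2D+1\le Q^{1/3}$,
$$|\mathbb E[\chi T]|\le2Q^{-2\ell/3}=2Q^{-10k/9}<Q^{-k}.$$
The last inequality uses $Q\ge27$ and $k\ge6$. □

*Proof of Theorem 2.* Suppose that on this instance an algorithm returns a tree $T$ with $L(O,T)\le\mathrm{sel}^*_k$ and $\mathrm{expl}_{wc}(T)\le D$. By Lemmas 5 and 6, the formula is satisfiable if and only if $\mathbb E[\chi T]\ge Q^{-k}$. It remains to choose $r$ and $D$.

*Item 1.* For constant $r$, take $D=\lceil2^{\nu/r^2}\rceil$. By (2) there is an absolute constant $\gamma\ge1$ such that, for all large $\nu$, both $N$ and the time for the construction and the final check are at most $2^{\gamma\nu/r}$. Set
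$$r:=\lceil2\gamma t/\delta\rceil\le3\gamma t/\delta,\qquad c:=\delta/(6\gamma^2).$$
Then $\gamma c/t\le1/(2r)$. As $k$ depends only on $r$, for large $\nu$ we have
$$f(k)\,n^{c/t}\le f(k)\,2^{\nu/(2r^2)}\le D.$$
The algorithm would thus decide satisfiability in time $O(2^{\gamma t\nu/r})\le O(2^{\delta\nu/2})$, contradicting ETH.

*Item 2.* We may assume that $C$ is a positive integer. Take $r=\lceil\sqrt{\nu/\log\nu}\,\rceil$ and $D=\nu^{2C}$. By (2), $\log N=O(\sqrt{\nu\log\nu})$. Hence $k\log N=O(\nu)$, and $(k\log N)^C\le D$ for large $\nu$.

The construction takes time $2^{o(\nu)}$, because $r^2=o(\nu)$. The algorithm takes time $2^{o(\log^2N/\log\log N)}=2^{o(\nu)}$. This again contradicts ETH. □

*Proof of Remark 1.* Let $e:=\lfloor n(1-Q^{-k})/2\rfloor$. Lemmas 5 and 6 distinguish between at most $e$ errors and at least $e+1$ errors.

Replace every object by $\rho:=\lceil(4nD)^{1/\eta}\rceil$ copies, and add one indicator attribute for each copy. All attribute vectors are now distinct, and (2) holds with a constant that depends on $\eta$. In the satisfiable case, $\mathrm{sel}^*_k\le\rho e$.

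In the unsatisfiable case, take a tree of depth at most $D$ and replace each indicator test by its 0-branch. This changes the prediction on at most $D$ copies of each original object. So the tree made at least $\rho(e+1)-nD$ errors. Both $nD$ and the allowed excess $(n\rho)^{1-\eta}$ are at most $\rho/4$, so the two cases remain distinguishable.

The reduction is deterministic, which gives the statement about randomized algorithms. □

### C.1 Proof of Lemma 4

Let $\mathbb F=\mathbb F_{64}$, and let $\circ$ denote the entrywise product. For a linear code $\mathcal C$, let $\mathcal C^2$ be the span of all $z\circ z'$ with $z,z'\in\mathcal C$. We use the following result.

**Fact 1** ([13]). *For every $g=8^i$ with $i\ge1$, there is an algebraic function field over $\mathbb F$ with genus at most $g$ and at least $7g$ rational places.*

Choose such a $g$ with $r\le g<8r$, and set $k:=6g$. Fix a rational place $P$. By the Riemann–Roch theorem, the space $\mathcal L(2gP)$ has dimension greater than $g$. Evaluate an $r$-dimensional subspace of it at $k$ other rational places. Evaluation is injective because $2g<k$, so we obtain a code $\mathcal C\subseteq\mathbb F^k$ of dimension $r$.

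Words of $\mathcal C^2$ are evaluations of functions in $\mathcal L(4gP)$, and a nonzero such function has at most $4g$ zeros. Hence every nonzero word of $\mathcal C^2$ has at least $k/3$ nonzero entries. A code with these parameters can be found by exhaustive search in time $2^{O(r^2)}$. After permuting coordinates, the projection of $\mathcal C$ onto the first $r$ coordinates is a bijection.

Next, write the formula as a circuit with $O(\nu)$ AND gates, allowing negations on wires. Gate $i$ has inputs $x^1_i,x^2_i$ and output $x^3_i$. A variable is represented by a gate whose two inputs are required to be equal. The wiring, and the requirement that the circuit outputs 1, form a system $\Lambda$ of affine equations over $\mathbb F_2$. The formula is satisfiable if and only if some solution of $\Lambda$ has $x^3=x^1\circ x^2$. After padding with unused gates, we view $x^1,x^2,x^3$ as $r\times w$ matrices, with $w=O(\nu/r)$.

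Call a triple $X=(X^1,X^2,X^3)$ of $k\times w$ matrices over $\mathbb F$ *admissible* if:

- the columns of $X^1$ and $X^2$ lie in $\mathcal C$, and those of $X^3$ lie in $\mathcal C^2$;
- the first $r$ rows of the three matrices have entries in $\mathbb F_2$ and satisfy $\Lambda$.

Let $X_j\in\mathbb F^{3w}$ consist of the $j$-th rows of the three matrices. Call it *good* if $X^3_j=X^1_j\circ X^2_j$.

If the formula is satisfiable, encode the columns of $x^1$ and $x^2$ in $\mathcal C$ and set $X^3=X^1\circ X^2$. This gives an admissible triple in which every row is good. If the formula is unsatisfiable, then in every admissible triple some column of $X^3-X^1\circ X^2$ is a nonzero word of $\mathcal C^2$. So at least $k/3$ rows are not good.

Admissibility is an affine condition over $\mathbb F_2$ on $O(\nu)$ bits. Write it as $\sum_j\phi_j(X_j)=b$, where the $\phi_j$ are $\mathbb F_2$-linear maps into $\mathbb F_2^{O(\nu)}$. For each $j\le k$ and each good $z\in\mathbb F^{3w}$, create the vector
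$$v_{j,z}:=(\mathbf e_j,\phi_j(z)),$$
where $\mathbf e_j$ is the $j$-th unit vector of $\mathbb F_2^k$. There are $k\cdot64^{2w}$ such vectors. Let $u:=(1,\dots,1,b)$.

An admissible triple whose rows are all good gives $u=\sum_jv_{j,X_j}$, a sum of $k$ vectors.

Conversely, suppose that a set of these vectors sums to $u$. For each $j$ it contains an odd number of vectors $v_{j,z}$. Let $X_j$ be the sum of the corresponding $z$. The resulting triple is admissible, and a row that is not good must come from at least three vectors. For an unsatisfiable formula the set therefore has at least $k+2k/3$ elements. □

## D Proof of Theorem 3

Fix a set $A^*$ of $k$ attributes that attains $\mathrm{sel}^*_k$. It is used only in the analysis. Let $J(S)$ be the minimum loss on $S$ of a function of $A^*$. Set
$$\kappa:=k/\log n,\qquad m:=\lceil\kappa\ln U\rceil.$$
A *weighting* is a positive vector $x\in\mathbb R^A$ with $\sum_ax_a=4k$.

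We first assign a value to every weighting. We then find a weighting of value at most $\mathrm{sel}^*_k$, and finally turn it into a tree.

### D.1 The value of a weighting

Call two objects *far* if the attributes on which they differ have total weight greater than $1/8$. By averaging, for any set of far pairs some attribute separates at least a $1/(32k)$ fraction of them. So we can greedily choose a set $B_0$ of at most $\lceil64k\ln n\rceil$ attributes that separates all far pairs. A *cell* is a maximal set of objects that agree on $B_0$.

Let $S$ be a nonempty subset of a cell, with center $p$. If $o\in S$ deviates on $a$, then at least half of the objects of $S$ differ from $o$ on $a$. Averaging over the objects of $S$, none of which is far from $o$, gives
$$\sum_{a:\,a(o)\ne p(a)}x_a\le\frac14\qquad\text{for every }o\in S.\tag{5}$$

We define an integer $F(S)$ recursively, with $F(\emptyset)=0$. For $R\subseteq S$, let $R(a,v)$ be the objects of $R$ with value $v$ on $a$, and put
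$$F_a(R):=\sum_{v\ne p(a)}F(R(a,v)).$$
Each set in this sum has at most $|S|/2$ objects, so the recursion has at most $\log n+1$ levels.

For each $y\in Y$, start with $R_0=S$ and $P_0=0$. For $i=0,\dots,m$, compute the *gain vector* and the *candidate value*
$$g_i(a):=L(R_i[a],y)-F_a(R_i),\qquad W_{y,i}:=P_i+L(R_i,y)-\langle x,g_i\rangle.$$
Then choose $a_{i+1}$ of maximum gain, and set
$$P_{i+1}:=P_i+F_{a_{i+1}}(R_i),\qquad R_{i+1}:=R_i\setminus R_i[a_{i+1}].$$
Finally, let
$$F(S):=\min_{y,i}\lceil W_{y,i}\rceil.$$

By induction, all gains are nonnegative and $F(S)\le L(S,y)$ for every $y$. The *value* of $x$ is the sum of $F$ over the cells. Computing it takes $N^{O(\log n)}$ arithmetic operations and produces $N^{O(\log n)}$ gain vectors.

### D.2 Finding a good weighting

For a vector $g$, write $g(A^*):=\sum_{a\in A^*}g(a)$.

**Lemma 7.** *If the value of $x$ exceeds $\mathrm{sel}^*_k$, then one of the gain vectors $g$ produced in its computation satisfies*
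$$\langle x,g\rangle<g(A^*)\qquad\text{and}\qquad\kappa\max_ag(a)<g(A^*).$$

*Proof.* The sum of $J$ over the cells is at most $\mathrm{sel}^*_k$, so some call has $F(S)>J(S)$. Choose such a call with $|S|$ minimum. Let $H$ be a complete multiway tree on $A^*$ with $L(S,H)=J(S)$. Consider the iterations for $y=H(p)$, and define the integers
$$\Gamma_i:=P_i+L(R_i,y)-J(S).$$

Since $J(S)$ is an integer and $F(S)>J(S)$, every $W_{y,i}$ exceeds $J(S)$. Hence
$$\Gamma_i>\langle x,g_i\rangle\ge0\qquad(0\le i\le m).\tag{6}$$

By minimality of $S$, we have $F_a(R_i)\le L(R_i[a],H')$ for every $a$ and every function $H'$ of $A^*$. Taking $H'=H$ gives $P_i\le L(S\setminus R_i,H)$. Taking for $H'$ the trees of Lemma 2, which are also functions of $A^*$, then gives
$$g_i(A^*)\ge L(R_i,y)-L(R_i,H)\ge\Gamma_i.\tag{7}$$

We have $\Gamma_{i+1}=\Gamma_i-\max_ag_i(a)$ and $\Gamma_0<U$. If $\max_ag_i(a)\ge\Gamma_i/\kappa$ held for all $i<m$, we would get $\Gamma_m<Ue^{-m/\kappa}\le1$. This contradicts (6), as $\Gamma_m$ is an integer. So $\kappa\max_ag_i(a)<\Gamma_i$ for some $i$. By (6) and (7), this $g_i$ has both properties. □

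Given a nonzero gain vector $g$, let $\hat g:=g/\max_ag(a)$. To *update* $x$ with $g$, multiply each $x_a$ by $1+\hat g(a)$ and rescale the total weight to $4k$.

Consider the potential $\Psi(x):=\sum_{a\in A^*}\ln x_a$. An update with the vector of Lemma 7 increases it by
$$\sum_{a\in A^*}\ln(1+\hat g(a))-k\ln\Big(1+\frac{\langle x,\hat g\rangle}{4k}\Big)\ \ge\ \Big(\ln2-\frac14\Big)\hat g(A^*)\ >\ \frac\kappa3.$$
The uniform weighting has potential $k\ln(4k/d)$, and no weighting has potential above $k\ln(4k)$. So, starting from the uniform weighting, some sequence of at most $3\log n\ln d$ updates reaches a weighting of value at most $\mathrm{sel}^*_k$.

The algorithm explores all sequences of at most this many updates, branching at each step over all nonzero gain vectors. It keeps a weighting $x$ of minimum value. All numbers have polynomial bit length, and the search takes time $N^{O(\log^3N)}$.

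### D.3 From the weighting to a tree

For each call $S$, fix a pair $(y,i)$ that attains $F(S)$. Consider the following *ideal process* for an object $o$, which starts at the cell of $o$.

1. At call $S$, test $a_1,\dots,a_i$ in order. If $o$ first deviates on $a_j$, move to the call $R_{j-1}(a_j,a_j(o))$.
2. Otherwise $o\in R_i$. For each attribute $a$ on which $o$ deviates, *jump* to the call $R_i(a,a(o))$ with probability $x_a$. With the remaining probability, stop and predict $y$.

By (5), the probabilities in Step 2 are valid. By induction on $|S|$, the total expected loss of the objects of $S$, started at $S$, is at most
$$P_i+L(R_i,y)-\sum_ax_a\big(L(R_i[a],y)-F_a(R_i)\big)=W_{y,i}\le F(S).$$
The ideal process thus has expected loss at most $\mathrm{sel}^*_k$. However, Step 2 reads all attributes.

To avoid this, let $\beta:=8\ln U$ and sample a pool $B_1$ that contains each $a$ independently with probability $\pi_a:=\min\{1,\beta x_a\}$. Put
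$$\xi_a:=\frac{x_a}{\pi_a}\,\mathbf 1[a\in B_1],\qquad\text{so that }\mathbb E[\xi_a]=x_a.$$
The *real process* uses $\xi_a$ in place of $x_a$ in Step 2. Let $\sigma$ be the sum of $\xi_a$ over the attributes on which $o$ deviates in the current call. If $\sigma>1$, the real process stops and predicts $y$.

Fix $B_1$ and one independent uniform number per level of the recursion, shared by all objects. The real process then becomes a deterministic multiway tree $T$. This tree reads $B_0\cup B_1$ and afterwards at most $m$ attributes per level. Its depth is at most
$$|B_0|+|B_1|+m(\log n+1)=|B_1|+O(k\log U).\tag{8}$$

**Lemma 8.** $\mathbb E[L(O,T)]\le\mathrm{sel}^*_k+1/4$.

*Proof.* Fix an object $o$ and a possible route of $o$ that ends at Step 2 of a call $S$. After a jump on $a$, the attribute $a$ is constant in all later calls. So the attributes of the jumps on the route are distinct, and none of them appears in the sum $\sigma$ at $S$.

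Let $\omega$ be the product of $x_a$ over these jumps. The ideal process follows the route with probability $\omega$. It follows the route and stops at its end with probability $\omega(1-\mathbb E[\sigma])$.

Given $B_1$, the real process follows the route with probability at most the product of the corresponding $\xi_a$. It then stops with probability $1-\sigma+\sigma\mathbf 1[\sigma>1]$. By independence, it follows the route and stops at its end with probability at most
$$\omega\big(1-\mathbb E[\sigma]+\mathbb E[\sigma\mathbf 1[\sigma>1]]\big).$$

We now bound the last term. Each $\xi_a$ either equals $x_a$ surely or takes values in $\{0,1/\beta\}$. In both cases $\mathbb E[e^{\beta\xi_a}]\le e^{(e-1)\beta x_a}$. Using (5),
$$\mathbb E[\sigma\mathbf 1[\sigma>1]]\le\mathbb E[e^{\beta(\sigma-1)}]\le e^{\beta((e-1)/4-1)}\le e^{-\beta/2}=U^{-4}.$$

The sum of $\omega$ over all routes of $o$ is at most the expected number of calls that $o$ visits in the ideal process. This is at most $\log n+1\le U$. So the expected loss of $o$ exceeds its ideal expected loss by at most $U^{-3}\max_yL(o,y)$. Summed over all objects, the excess is at most $U^{-2}\le1/4$. □

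The loss of $T$ is a nonnegative integer, and $\mathrm{sel}^*_k+1\le U$. By Lemma 8 and Markov's inequality,
$$\Pr[L(O,T)>\mathrm{sel}^*_k]\le\frac{\mathrm{sel}^*_k+1/4}{\mathrm{sel}^*_k+1}\le1-\frac3{4U}.$$
Moreover, $\mathbb E|B_1|\le4k\beta$, so the Chernoff bound gives
$$\Pr[|B_1|\ge24k\beta]\le2^{-24k\beta}\le\frac1{4U}.$$
A single sample therefore has both $L(O,T)\le\mathrm{sel}^*_k$ and $|B_1|<24k\beta$ with probability at least $1/(2U)$.

We draw $4U$ independent samples and keep the tree of smallest loss among those with $|B_1|<24k\beta$. With probability at least $1-e^{-2}>2/3$, it has loss at most $\mathrm{sel}^*_k$ and, by (8), depth $O(k\log U)$. Applying Lemma 1 concludes the proof of Theorem 3. □
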